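# The smallest refinement-stable a-posteriori bound for boundary observations on algebraically graded meshes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the residual estimator of Schneider and Wachsmuth for the $L^2(\partial\Omega)$-error can be lowered if it has to remain valid on finer meshes. We treat the Neumann problem for $-\Delta+1$ on a convex polygon, Lagrange elements of any fixed degree, and shape-regular meshes with at most algebraic grading. Regrouping the local indicators gives an estimator $\mu$ which is at most a multiple of the original one and can be smaller by a full power of the mesh size. It bounds the error on every shape-regular refinement. Our main result is the matching lower bound. For every such mesh and every right-hand side, we construct a shape-regular refinement, with boundedly many children per cell, on which the true boundary error is at least a fixed multiple of $\mu$. This holds up to a data oscillation which vanishes for discrete controls. Up to this oscillation, every reliable estimator which is quasi-monotone under general shape-regular refinement therefore dominates $\mu$. We apply the result to control-constrained optimal control with boundary observation.

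## 1 Introduction

Let $\Omega\subset\mathbb R^2$ be a convex polygon with boundary $\Gamma$. Our starting point is the control problem

$$
\begin{aligned}
\text{Minimize}\quad&\tfrac12\|y-y_d\|_{L^2(\Gamma)}^2+\tfrac\alpha2\|u\|_{L^2(\Omega)}^2\\
\text{such that}\quad&-\Delta y+y=u\ \text{ in }\Omega,\qquad \partial_ny=0\ \text{ on }\Gamma,\qquad u_a\le u\le u_b .
\end{aligned}\tag{1.1}
$$

Schneider and Wachsmuth [2016] split the discretization error of (1.1) into three parts. One of them is $\|y-y_{\mathcal T}\|_{L^2(\Gamma)}$. Here $y$ solves the state equation with a given right-hand side $f$, namely the discrete control, and $y_{\mathcal T}$ is its Galerkin approximation of degree $k\ge1$ on a triangulation $\mathcal T$. In terms of the usual energy indicators

$$
\eta_K^2=h_K^2\|f+\Delta y_{\mathcal T}-y_{\mathcal T}\|_{L^2(K)}^2+h_K\big\|[\![\nabla y_{\mathcal T}]\!]_n\big\|_{L^2(\partial K)}^2 ,
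$$

their estimator for this part is

$$
\eta(\mathcal T)^2=\sum_{K\in\mathcal T}\min\{h_K,\ d_K^{1-2k}h_K^{2k}\}\,\eta_K^2,\qquad h_K=\operatorname{diam}K,\quad d_K=\operatorname{dist}(K,\Gamma).\tag{1.2}
$$

They prove its reliability and leave the question of a lower bound open.

We ask how much smaller a reliable estimator can be. Without a further requirement, the answer is the error itself. We require *quasi-monotonicity*: refining the mesh may increase the estimator by at most a constant factor. This property is a basic ingredient of the optimality theory of adaptive methods, see Carstensen et al. [2014]. It also ensures that a tolerance certified on one mesh remains certified, up to a constant, on finer meshes. In the energy norm, the error has this property by Céa's lemma. No such argument is available on the boundary, and the relevant quantity is the largest error over all refinements.

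We determine this quantity. Let $\mathcal W$ be a Whitney partition of $\Omega$ into half-open dyadic squares $Q$, whose side lengths $d_Q$ are comparable to their distances from $\Gamma$. With $c_K$ denoting the incentre of $K$, we set

$$
\mu(\mathcal T)^2=\sum_{Q\in\mathcal W}d_Q^{-2k-1}\Big(\sum_{K:\,c_K\in Q}h_K^{k+1}\eta_K\Big)^2.\tag{1.3}
$$

The oscillation $\operatorname{osc}(\mathcal T)$ is obtained from (1.3) by replacing $\eta_K$ with $\operatorname{osc}_K=h_K\min_{q\in P^k}\|f-q\|_{L^2(K)}$, where $P^k$ denotes the polynomials of degree at most $k$. It vanishes if $f$ is a finite element function.

We assume that $\mathcal T$ is shape regular and that, for some $\gamma\ge1$ and $\nu\in[0,1)$,

$$
h_{K'}\le\gamma\,h_K\big(1+\operatorname{dist}(K,K')/h_K\big)^{\nu}\qquad\text{for all }K,K'\in\mathcal T.\tag{1.4}
$$

Shape regularity alone gives (1.4) with $\nu=1$. The assumption admits quasi-uniform meshes and the usual algebraic gradings towards corners, the boundary or an interior interface. For all $f\in L^2(\Omega)$, and with constants independent of $f$ and of the mesh size, we prove the following.

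- We have $\mu\lesssim\eta\lesssim\max_K(1+d_K/h_K)\,\mu$, and the last factor cannot be improved (Theorem 3.2 and Example 3.5).
- Every shape-regular refinement $\mathcal T'$ satisfies $\|y-y_{\mathcal T'}\|_{L^2(\Gamma)}\lesssim\mu(\mathcal T')\lesssim\mu(\mathcal T)$ (Theorem 3.4).
- Some shape-regular refinement $\mathcal T'$ with boundedly many children per cell satisfies $\mu(\mathcal T)\lesssim\|y-y_{\mathcal T'}\|_{L^2(\Gamma)}+\operatorname{osc}(\mathcal T)$ (Theorem 4.4).

In the last statement the data are fixed and only the mesh changes. The resulting lower bound thus applies to all reliable, quasi-monotone estimators, including those which are neither local nor of residual type. The refinement is not produced by newest vertex bisection, and its shape-regularity constant is bounded but larger than that of $\mathcal T$. We do not claim efficiency in the classical sense, that is, with $\mathcal T'=\mathcal T$.

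Distance weights similar to (1.2) are used by Bertoluzza et al. [2020] to estimate the error in the normal derivative. A-priori estimates in $L^2(\Gamma)$ for linear elements are given in Apel et al. [2015] and Pfefferer and Vexler [2024]. The latter work contains a weighted best approximation result on quasi-uniform meshes. Demlow and Stevenson [2011] analyze adaptivity in $L^2(\Omega)$ under a smallness condition on the grading. In the energy norm, lower bounds involving a refined mesh go back to Dörfler [1996]. Special meshes on which maximum norm estimates are attained can be found in Haverkamp [1984] and Kopteva [2017]. Our construction starts instead from an arbitrary mesh satisfying (1.4) and from arbitrary data.

Several of our tools are borrowed. The stability proof follows the local error analysis of Nitsche and Schatz [1974], Schatz [1998] and Demlow et al. [2011]. Sums over Whitney squares and the random signs of Section 4.1 are used by Luecking [1993] for embeddings of Bergman spaces. The expansion in Section 4.3 is modelled on the theory of small inclusions, see Ammari and Kang [2007].

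Section 2 provides estimates for the interaction of localized residuals which do not involve a mesh. The upper bounds follow in Section 3 and the lower bound in Section 4. We return to (1.1) in Section 5 and list some open questions in Section 6.

## 2 Interaction of localized residuals

### 2.1 Preliminaries: notation and regularity

We write $a(v,w)=\int_\Omega\nabla v\cdot\nabla w+vw\,\mathrm dx$ and $\|v\|_1^2=a(v,v)$, and we denote the associated operator by $A$. Orthogonality refers to $a$. For a planar set $U$, the norms of $L^2(U\cap\Omega)$ and $H^1(U\cap\Omega)$ are $\|\cdot\|_U$ and $\|\cdot\|_{1,U}$. We put $d(x)=\operatorname{dist}(x,\Gamma)$. If $b$ is a disc, $Lb$ is the concentric disc with $L$ times its radius. Unless stated otherwise, the constants in $\lesssim$ and $\approx$ depend only on $\Omega,k,\gamma,\nu$.

We use four regularity facts. First, $A^{-1}$ maps $L^2(\Omega)$ boundedly into $H^2(\Omega)$.

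Second, there is $p_0>2$ such that, for $p\in\{2,p_0\}$, every $F\in L^2(\Omega)^2$ with $F\cdot n=0$ on $\Gamma$ satisfies

$$
\|F\|_{W^{1,p}(\Omega)}\lesssim\|\operatorname{div}F\|_{L^p(\Omega)}+\|\operatorname{curl}F\|_{L^p(\Omega)}.\tag{2.1}
$$

This follows from the Helmholtz decomposition and the $W^{2,p}$-regularity of the Dirichlet and Neumann problems on convex polygons, see [Grisvard, 1985, Sections 3.2 and 4.4]. We set $\beta=1-2/p_0\in(0,1)$.

Third, if $a(\varphi,v)=\int_\Gamma gv\,\mathrm ds$ for all $v\in H^1(\Omega)$, then

$$
\|\varphi\|_{H^{3/2}(\Omega)}+\|d^{1/2}\nabla^2\varphi\|_\Omega\lesssim\|g\|_{L^2(\Gamma)},\tag{2.2}
$$

see Jerison and Kenig [1981] and [Schneider and Wachsmuth, 2016, (4.7), (4.8)].

Fourth, suppose that $-\Delta v+v\in P^k$ on a disc $B(x,r)\subset\Omega$. For $j\in\{k+1,k+2\}$, $l\in\{1,2\}$ and $q\in P^k$, we have

$$
|\nabla^jv(x)|\lesssim r^{l-j-1}\|\nabla^l(v-q)\|_{B(x,r)}.\tag{2.3}
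$$

Indeed, each component $w$ of $\nabla^jv=\nabla^j(v-q)$ solves $\Delta w=w$. Its mean over the circle of radius $\rho$ is $I_0(\rho)w(x)$, with the Bessel function $I_0\ge1$. Testing with a radial mollifier and integrating by parts $j-l$ times gives (2.3).

### 2.2 A weighted sequence norm

A *system* is a finite family of pairwise disjoint open discs $b_i=B(x_i,r_i)\subset\Omega$. For sequences $\lambda=(\lambda_i)$, we define the mutually dual norms

$$
N(\lambda)^2=\sum_{Q\in\mathcal W}d_Q^{-2k-1}\Big(\sum_{x_i\in Q}r_i^{k+1}|\lambda_i|\Big)^2,\qquad
N^*(\lambda)^2=\sum_{Q\in\mathcal W}d_Q^{2k+1}\max_{x_i\in Q}\big(r_i^{-k-1}\lambda_i\big)^2 .
$$

Call two discs in $\Omega$ *close* if their radii are comparable and the distance of their centres is at most a multiple of the radii. The corresponding Whitney squares then have comparable sizes, and their distance is at most a multiple of these sizes. Moreover, a disc is close to only boundedly many discs of a system. For nonnegative sequences on two systems, this gives

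$$
\lambda_i\le\sum_{j:\ b_j'\text{ close to }b_i}\lambda_j'\quad\text{for all }i\qquad\Longrightarrow\qquad N(\lambda)\lesssim N(\lambda'),\tag{2.4}
$$

with a constant depending on the constants of closeness.

The interaction of two discs $b=B(x,r)$ and $b'=B(x',r')$ in $\Omega$ is measured by

$$
G(b,b')=(rr')^{k+1}(\delta\delta')^{\beta-k}D^{-2-2\beta},
$$

where $D=|x-x'|+r+r'$, $\delta=\min\{d(x),D\}$ and $\delta'=\min\{d(x'),D\}$. Close discs have $G\approx1$. For a system, we write $D_{ij}$ for these distances and $G=(G_{ij})$ for the resulting symmetric matrix.

**Lemma 2.1.** Suppose that a system satisfies $r_i\le Mr_j^{1-\nu}D_{ij}^\nu$ for all $i,j$, with $M\ge2$. Then

$$
N(G\lambda)\lesssim(\log M)\,N(\lambda),\qquad N^*(G\lambda)\lesssim(\log M)\,N^*(\lambda).
$$

*Proof.* By duality, it suffices to prove the first estimate for $\lambda\ge0$. Fix $j$. Since the discs are disjoint, the indices $i$ with $2^lr_j\le D_{ij}<2^{l+1}r_j$ satisfy $\sum_i(r_i/D_{ij})^2\lesssim1$. Hence

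$$
\sum_i(r_i/D_{ij})^{2k+2}\lesssim\sum_{l\ge0}\min\{1,M2^{-l(1-\nu)}\}^{2k}\lesssim\log M.\tag{2.5}
$$

Let $x_j\in Q'$ and put $D_{QQ'}=d_Q+d_{Q'}+\operatorname{dist}(Q,Q')$. We claim that

$$
\sum_{x_i\in Q}r_i^{k+1}G_{ij}\,r_j^{-k-1}\lesssim(\log M)\,d_Q^{k+2+\beta}d_{Q'}^{\beta-k}D_{QQ'}^{-2-2\beta}.\tag{2.6}
$$

If $2D_{ij}\le\max\{d(x_i),d(x_j)\}$, the summand equals $(r_i/D_{ij})^{2k+2}$, and $d_Q\approx d_{Q'}\approx D_{QQ'}$. These terms are covered by (2.5). For all other terms, the summand is comparable to $r_i^{2k+2}(d_Qd_{Q'})^{\beta-k}D_{QQ'}^{-2-2\beta}$, and disjointness gives $\sum_{x_i\in Q}r_i^{2k+2}\lesssim d_Q^{2k+2}$. This proves (2.6).

Inserting the weights of $N$ and using $d_Q\le D_{QQ'}$, we are left with the $\ell^2$-boundedness of the symmetric matrix

$$
H_{QQ'}=(d_Qd_{Q'})^{1/2+\beta}D_{QQ'}^{-1-2\beta}.
$$

A disc of radius $R\ge t$ meets $\lesssim R/t$ Whitney squares of side $t$. Therefore

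$$
\sum_{Q'}H_{QQ'}d_{Q'}^{1/2}\lesssim d_Q^{1/2+\beta}\sum_{t\in2^{\mathbb Z}}t^\beta(t+d_Q)^{-2\beta}\lesssim d_Q^{1/2},
$$

and Schur's test applies. ∎

### 2.3 Decay of multipoles

We call $z\in H^1(\Omega)$ a *multipole on* $U$ if $a(z,w)=0$ for every $w\in H^1(\Omega)$ which agrees on $U\cap\Omega$ with an element of $P^k$.

**Lemma 2.2.** Let $L\ge1$, and let $b=B(x,r)$ and $b'=B(x',r')$ be discs in $\Omega$ with $|x-x'|\ge8L\max\{r,r'\}$. Every multipole $z$ on $Lb'$ satisfies

$$
r\min_{q\in P^k}\|\nabla^2(z-q)\|_{Lb}\lesssim G(b,b')\,\|z\|_1,
$$

where the constant also depends on $L$.

*Proof.* Put $t=|x-x'|/2\approx D$. Suppose that $v$ is orthogonal to all functions supported in $B(x,t)$. For a smooth cut-off function $\theta$ supported in this disc, the field $F=\theta\nabla v$ satisfies

$$
F\cdot n=0,\qquad \operatorname{div}F=\theta v+\nabla\theta\cdot\nabla v,\qquad |\operatorname{curl}F|\le|\nabla\theta||\nabla v|.
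$$

By (2.1) with $p=2$ and the Gagliardo–Nirenberg inequality, the $L^{p_0}$-norms of $\theta\nabla v$ and $\theta v$ are $\lesssim t^{-\beta}\|v\|_{1,B(x,t)}$. We now use (2.1) with $p=p_0$ and a smaller cut-off function, followed by Hölder's inequality. This gives

$$
\|\nabla^2v\|_{B(x,\rho)}\lesssim\rho^\beta t^{-1-\beta}\|v\|_{1,B(x,t)}\qquad\text{for }\rho\le t/2 .
$$

With $\delta_0=\min\{d(x),t\}\approx\delta$, we deduce

$$
r\min_{q\in P^k}\|\nabla^2(v-q)\|_{2Lb}\lesssim r^{k+1}\delta^{\beta-k}D^{-1-\beta}\|v\|_{1,B(x,t)}.\tag{2.7}
$$

Indeed, if $\delta_0\le8Lr$, we take $q=0$ and $\rho=2Lr$. Otherwise, Taylor's formula and (2.3) bound the left-hand side by a multiple of $r^{k+1}\delta_0^{-k}\|\nabla^2v\|_{B(x,\delta_0/2)}$.

We apply (2.7) to $z$, so it remains to estimate $\|z\|_{1,B(x,t)}$. Define $v$ by $a(v,w)=(z,w)_{H^1(B(x,t)\cap\Omega)}$. Then $\|v\|_1\le\|z\|_{1,B(x,t)}$, and $v$ is orthogonal to all functions supported in $B(x',t)$. Let $\chi$ be a cut-off function which equals one on $Lb'$ and is supported in $2Lb'$. For every $q\in P^k$,

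$$
\|z\|_{1,B(x,t)}^2=a(z,v)=a\big(z,\chi(v-q)\big).
$$

Poincaré's inequality on the convex set $2Lb'\cap\Omega$ and (2.7) at $x'$ yield

$$
\|z\|_{1,B(x,t)}\lesssim (r')^{k+1}(\delta')^{\beta-k}D^{-1-\beta}\|z\|_1 .
$$

This proves the claim. ∎

## 3 A-posteriori error estimator on the boundary

### 3.1 Finite element discretization

All triangulations are conforming. The *chunkiness* of $\mathcal T$ is $\max_Kh_K/r_K$, where $r_K$ is the inradius of $K$. We call $\mathcal T$ *admissible* if its chunkiness is at most $\gamma$ and (1.4) holds. For example, let $\Sigma\subset\bar\Omega$ be closed and nonempty, and let $H\le1$. Shape-regular meshes with

$$
h_K\approx H\big(\operatorname{dist}(K,\Sigma)+H^{1/(1-\nu)}\big)^\nu
$$

are admissible, with $\gamma$ independent of $H$. A *refinement* of $\mathcal T$ is a triangulation each of whose cells lies in a cell of $\mathcal T$.

Let $V_{\mathcal T}$ be the space of continuous piecewise polynomials of degree at most $k$, and let $R_{\mathcal T}$ be the orthogonal projection onto it. Thus $y=A^{-1}f$ and $y_{\mathcal T}=R_{\mathcal T}y$. On boundary edges, the jump in $\eta_K$ is $\partial_ny_{\mathcal T}$.

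Sequences indexed by $\mathcal T$ are measured with respect to the system of incircles. In particular, $\mu(\mathcal T)\approx N((\eta_K)_K)$. If $\mathcal T$ is admissible, this system satisfies the hypothesis of Lemma 2.1 with $M\lesssim1$. We write $\lambda_K^+$ for the sum of $\lambda_{K'}$ over $K$ and the three layers of cells around it. By (2.4), $N(\lambda^+)\lesssim N(\lambda)$.

Let $\omega_K$ be the union of the cells touching $K$. We use the local approximation errors and residual norms

$$
\varepsilon_K(v)=\min_{q\in P^k}\|\nabla(v-q)\|_K,\qquad
\varrho_K(e)=\sup\{a(e,v):\|v\|_1\le1,\ v=0\text{ outside }\omega_K\}.
$$

As in Veeser [2016], there is a linear operator $\Pi:H^1(\Omega)\to V_{\mathcal T}$ with

$$
h_K^{-1}\|v-\Pi v\|_K+\|\nabla(v-\Pi v)\|_K\lesssim\sum_{K'\subset\omega_K}\varepsilon_{K'}(v).\tag{3.1}
$$

To obtain it, let $q_K$ be the minimizer in $\varepsilon_K(v)$ which has the same mean as $v$, and average the values of the $q_K$ at each Lagrange node. The trace inequality gives $\|q_K-q_{K'}\|_{L^\infty(E)}\lesssim\varepsilon_K(v)+\varepsilon_{K'}(v)$ on a common edge $E$. Summing these bounds around each vertex proves (3.1).

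Let $e\perp V_{\mathcal T}$, and let $\phi_{\mathsf v}$ be the piecewise linear hat function of the vertex $\mathsf v$. Following Babuška and Rheinboldt [1978], we localize the residual by

$$
a(e,v)=\sum_{\mathsf v}a\big(e,\phi_{\mathsf v}(v-\Pi v)\big),\qquad
\big|a\big(e,\phi_{\mathsf v}(v-\Pi v)\big)\big|\lesssim\varrho_K(e)\,\varepsilon_K^+(v)\quad\text{if }\mathsf v\in K.\tag{3.2}
$$

Finally, the standard residual estimates, see Verfürth [1996], give

$$
\varrho_K(y-y_{\mathcal T})\lesssim\eta_K^+,\qquad
\Big(\sum_{T\in\mathcal T',\,T\subset K}\eta_T^2\Big)^{1/2}\lesssim\varrho_K(y-y_{\mathcal T'})+\operatorname{osc}_K^+.\tag{3.3}
$$

In the second estimate, $\mathcal T'$ is any refinement, the $\eta_T$ are its indicators, and the constant depends on its chunkiness. It is obtained by testing with the sum of the usual bubble functions for the cells $T\subset K$ and their edges. These functions have bounded overlap and vanish outside $\omega_K$.

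### 3.2 Reliability

This subsection requires only that the chunkiness of $\mathcal T$ is at most $\gamma$.

**Lemma 3.1.** The function $\varphi$ in (2.2) satisfies $N^*(\varepsilon(\varphi))\lesssim\|g\|_{L^2(\Gamma)}$. Consequently,

$$
\|e\|_{L^2(\Gamma)}\lesssim N(\varrho(e))\qquad\text{for all }e\perp V_{\mathcal T}.\tag{3.4}
$$

*Proof.* Let $c_K\in Q$. If $h_K\le d(c_K)/2$, Taylor's formula and (2.3) give

$$
d_Q^{2k+1}h_K^{-2k-2}\varepsilon_K(\varphi)^2\lesssim\|d^{1/2}\nabla^2\varphi\|_{Q^*}^2,\qquad Q^*=\bigcup_{x\in Q}B\big(x,\tfrac34d(x)\big).
$$

The sets $Q^*$ have bounded overlap. For the other cells we have $h_K\approx d_Q$, and the left-hand side is $\lesssim h_K^{-1}\varepsilon_K(\varphi)^2\lesssim|\nabla\varphi|_{H^{1/2}(K)}^2$, with the Slobodeckij seminorm. Summation and (2.2) prove the first claim.

For $g=e|_\Gamma$, we get from (3.2) that $\|e\|_{L^2(\Gamma)}^2=a(e,\varphi)\lesssim N(\varrho(e))\,N^*(\varepsilon(\varphi))$. This gives (3.4). ∎

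Together with (3.3), this shows that $\mu$ is reliable. To compare it with $\eta$, note that $d_Q\approx d_K+h_K$ for $c_K\in Q$ and that $\sum_{c_K\in Q}h_K^2\lesssim d_Q^2$. The Cauchy–Schwarz inequality and the embedding $\ell^1\subset\ell^2$ yield

$$
N(\lambda)^2\lesssim\sum_K(d_K+h_K)^{1-2k}h_K^{2k}\lambda_K^2\lesssim\max_K(1+d_K/h_K)^2\,N(\lambda)^2.\tag{3.5}
$$

For $\lambda_K=\eta_K$, the middle term is equivalent to $\eta(\mathcal T)^2$. We record these findings.

**Theorem 3.2.** For every triangulation of chunkiness at most $\gamma$ and every $f\in L^2(\Omega)$,

$$
\|y-y_{\mathcal T}\|_{L^2(\Gamma)}\lesssim\mu(\mathcal T)\lesssim\eta(\mathcal T)\lesssim\max_K(1+d_K/h_K)\,\mu(\mathcal T).
$$

### 3.3 Stability under refinement

In the next lemma, $\varepsilon$, $\varrho$ and $N$ refer to the coarse mesh $\mathcal T$. The refinement is not required to satisfy (1.4).

**Lemma 3.3.** Let $\mathcal T$ be admissible, and let $\mathcal T'$ be a refinement of chunkiness at most $\gamma'$. With constants depending also on $\gamma'$, we have

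$$
N(\varepsilon(e))\lesssim N(\varrho(e))\qquad\text{for all }e\perp V_{\mathcal T},\tag{3.6}
$$

$$
N(\varrho(w-R_{\mathcal T'}w))\lesssim N(\varepsilon(w))\qquad\text{for all }w\in H^1(\Omega).\tag{3.7}
$$

*Proof.* We group the cells into blocks which are at least $\Lambda$ cells wide. The number $\Lambda\ge10$ is fixed at the end. Until then, constants are independent of $\Lambda$ unless indicated.

*Step 1: Blocks.* Let $\rho_*$ be the inradius of $\Omega$. If $2\Lambda\max_Kh_K>\rho_*$, then (1.4) bounds all $h_K$ from below in terms of $\Lambda$. In that case $N$ is equivalent to the Euclidean norm, with constants depending on $\Lambda$, and the claims follow from (3.1), (3.2) and Céa's lemma. We therefore assume $2\Lambda\max_Kh_K\le\rho_*$.

Put $L_0=\operatorname{diam}\Omega/\rho_*$, $L=4L_0+4$, $\kappa=(1000L)^{-1}$ and

$$
r(x)=\max_{K\in\mathcal T}\big(\Lambda h_K-\kappa\operatorname{dist}(x,K)\big).
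$$

This function is $\kappa$-Lipschitz, and (1.4) implies

$$
\Lambda h_K\le r(x)\lesssim\Lambda^{1/(1-\nu)}h_K\qquad\text{for }x\in K.\tag{3.8}
$$

Choose a maximal system of discs $b_i=B(x_i,r_i)\subset\Omega$ with $r_i=r(x_i)$, and set $B_i=Lb_i$. By convexity, each $x\in\bar\Omega$ has distance at most $2L_0r(x)$ from a point $x'$ with $B(x',2r(x))\subset\Omega$. By maximality, $B(x',r(x'))$ meets some $b_i$. The Lipschitz bound then shows $x\in B_i$, so the $B_i$ cover $\bar\Omega$. Cells meeting $5B_i$ have diameter at most $2r_i/\Lambda$.

By (1.4) and (3.8), Lemma 2.1 applies to this system with $\log M\lesssim\log\Lambda$. For a sequence $\lambda$ on $\mathcal T$, let

$$
\hat\lambda_i=\Big(\sum_{K\cap B_i\ne\emptyset}\lambda_K^2\Big)^{1/2}.
$$

By (2.4) and (3.8), $N(\hat\lambda)$ and $N(\lambda)$ are equivalent, with constants depending on $\Lambda$.

*Step 2: Decomposition into multipoles.* Let $e\perp V_{\mathcal T}$ and $\varrho=\varrho(e)$. Assign each vertex to one block containing it. Define $z_j$ by letting $a(z_j,v)$ be the part of the sum (3.2) which belongs to $B_j$. Then $e=\sum_jz_j$ and

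$$
|a(z_j,v)|\lesssim\hat\varrho_j\Big(\sum_{K\subset2B_j}\varepsilon_K(v)^2\Big)^{1/2}.
$$

Thus $z_j$ is a multipole on $2B_j$. The choices $v=z_j$ and $v=A^{-1}z_j\in H^2(\Omega)$ give

$$
\|z_j\|_1\lesssim\hat\varrho_j,\qquad\|z_j\|_\Omega\lesssim\Lambda^{-1}r_j\hat\varrho_j.\tag{3.9}
$$

Fix $i$. Call $j$ *near* if $|x_i-x_j|<40L\max\{r_i,r_j\}$, and *far* otherwise. Near indices satisfy $r_j\approx r_i$ and $G_{ij}\approx1$. For far indices, Lemma 2.2 gives

$$
\Big(\sum_{K\subset5B_i}\varepsilon_K(z_j)^2\Big)^{1/2}\lesssim\Lambda^{-1}r_i\min_{q\in P^k}\|\nabla^2(z_j-q)\|_{5B_i}\lesssim\Lambda^{-1}G_{ij}\hat\varrho_j.\tag{3.10}
$$

Hence $\hat\varepsilon_i(e)\lesssim(G\hat\varrho)_i$, and Lemma 2.1 proves (3.6).

*Step 3: Local energy estimate.* Now let $e=w-R_{\mathcal T'}w$. Split $e=e_{\rm n}+e_{\rm f}$ into the sums of the $z_j$ over near and far indices. Since $e_{\rm f}$ is orthogonal to all functions vanishing outside $5B_i$, we have $\hat\varrho_i\lesssim\|e_{\rm n}\|_{1,2B_i}$. Write

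$$
e_{\rm n}=\zeta+w_h,\qquad\zeta=(1-\Pi)(w-e_{\rm f}),\qquad w_h\in V_{\mathcal T'}.
$$

Let $\theta$ be a cut-off function which equals one on $2B_i$ and is supported in $3B_i$. Let $v_h\in V_{\mathcal T'}$ be the nodal interpolant of $\theta^2w_h$. Galerkin orthogonality gives $a(w_h,v_h)=-a(\zeta,v_h)$.

On $T\in\mathcal T'$, we subtract the constant $(\min_T\theta)^2$ from $\theta^2$ and use inverse estimates. This yields

$$
\|\nabla(\theta^2w_h-v_h)\|_T\lesssim r_i^{-1}\big(\min_T\theta+h_T/r_i\big)\|w_h\|_T .
$$

Put $X=\|\theta\nabla w_h\|_\Omega$ and $Y=r_i^{-1}\|w_h\|_{4B_i}$. Using $h_T\|\nabla w_h\|_T\lesssim\|w_h\|_T$, we find

$$
\|v_h\|_1\lesssim X+Y,\qquad X^2\lesssim|a(w_h,v_h)|+Y(X+Y).
$$

Thus $X\lesssim\|\zeta\|_{1,4B_i}+Y$. By (3.1), (3.9) and (3.10),

$$
\hat\varrho_i\lesssim\|\zeta\|_{1,4B_i}+r_i^{-1}\|\zeta\|_{4B_i}+r_i^{-1}\|e_{\rm n}\|_\Omega
\lesssim(G\hat\varepsilon(w))_i+\Lambda^{-1}(G\hat\varrho)_i .
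$$

Lemma 2.1 now gives

$$
N(\hat\varrho)\lesssim(\log\Lambda)\,N(\hat\varepsilon(w))+\Lambda^{-1}(\log\Lambda)\,N(\hat\varrho).
$$

We fix $\Lambda$ so large that the last term can be absorbed. This proves (3.7). ∎

Next, we compare the norms $N$ on the two meshes. For a sequence $\lambda$ on $\mathcal T'$, let $\tilde\lambda_K^2=\sum_{T\subset K}\lambda_T^2$. We claim that $N(\lambda)\lesssim N(\tilde\lambda)$.

If $h_K\le d(c_K)/2$, the incentres of the children of $K$ lie in nearby Whitney squares of comparable size, and $\sum_{T\subset K}h_T^{k+1}|\lambda_T|\lesssim h_K^{k+1}\tilde\lambda_K$. By (3.5), the squared norm of $\lambda$ restricted to the children of the remaining cells is $\lesssim\sum_Th_T\lambda_T^2\le\sum_Kh_K\tilde\lambda_K^2$. This is $\lesssim N(\tilde\lambda)^2$, because $h_K\approx d(c_K)$ for these cells. The claim follows.

With (3.3) and (3.7), we obtain

$$
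\mu(\mathcal T')\lesssim N(\varepsilon(y))+\operatorname{osc}(\mathcal T).
$$

Conversely, $\varepsilon_K(y)=\varepsilon_K(y-y_{\mathcal T})$ and $\operatorname{osc}_K\le\eta_K$. By (3.6) and (3.3), the right-hand side is therefore $\lesssim\mu(\mathcal T)$. The choice $\mathcal T'=\mathcal T$ is permitted, and we arrive at our upper bound.

**Theorem 3.4.** Let $\mathcal T$ be admissible and $f\in L^2(\Omega)$. Then

$$
\mu(\mathcal T)\approx N(\varepsilon(y))+\operatorname{osc}(\mathcal T).
$$

Every refinement $\mathcal T'$ of chunkiness at most $\gamma'$ satisfies

$$
\|y-y_{\mathcal T'}\|_{L^2(\Gamma)}\lesssim\mu(\mathcal T')\lesssim\mu(\mathcal T),
$$

with constants depending also on $\gamma'$.

**Example 3.5.** Let $\Omega=(0,1)^2$ be divided into squares of small side $h$, each cut along the same diagonal. Let $\phi\in V_{\mathcal T}$ be the Lagrange basis function of a vertex next to the centre, and let $K_0$ be a cell in its support. Consider

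$$
f(x)=\sum_{l=0}^{k+1}(-1)^l\binom{k+1}{l}\phi(x_1-3lh,x_2).
$$

Then $f\in V_{\mathcal T}$, $\|f\|_\Omega\approx h$, and $\int_\Omega fq=0$ for all $q\in P^k$. Hence $\|y\|_1\lesssim h^2$, and $y$ is a multipole on a disc of radius $\approx h$ around $K_0$. We obtain $\varepsilon_K(y)\lesssim G_{KK_0}h^2$, directly for cells near $K_0$ and from Lemma 2.2 for the others. Lemma 2.1 and Theorem 3.4 give $\mu(\mathcal T)\lesssim h^{k+3}$.

On the other hand, the distance of $f$ from $P^{k-1}$ in $L^2(K_0)$ is $\approx h$, while $\|y_{\mathcal T}\|_\Omega\lesssim h^2$. Thus $\eta_{K_0}\gtrsim h^2$ and $\eta(\mathcal T)\gtrsim h^{k+2}$. The factor $\max_K(1+d_K/h_K)\approx h^{-1}$ in Theorem 3.2 is attained.

## 4 A refinement on which the estimator is attained

Throughout this section, $\mathcal T$ is admissible. Until the last step, we assume $f|_K\in P^k$ for all $K$. We abbreviate

$$
\mathcal E=N(\varepsilon(y))\approx\mu(\mathcal T)
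$$

and may assume $\mathcal E>0$.

We will place one short edge in each of certain cells and keep it while the surrounding mesh is refined. The edge forces discrete functions to be polynomial along it. We choose the positions and directions of the edges so that their effects on one boundary functional add up.

### 4.1 Choice of the points and of the dual solution

We first show that the approximation error of $y$ can be detected at one interior point per cell. Put

$$
\|w\|_{\flat,K}=h_K^{-1}\|w\|_{\omega_K}+h_K^{-1/2}\sum_{K'\subset\omega_K}\|w\|_{L^2(\partial K')} .
$$

**Lemma 4.1.** Let $\theta$ be smooth, vanish on $\Omega\setminus\omega_K$, and satisfy $|\nabla^j\theta|\lesssim h_K^{-j}$ for $j\le2$. Suppose that $v\in H^1(\Omega)$ satisfies

$$
h_K^{-1}\|v\|_{\omega_K}+\|\nabla v\|_{\omega_K}\le M,\qquad|a(v,\theta w)|\le M\|w\|_{\flat,K}\quad\text{for all }w\in H^1(\Omega).
$$

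Then, for every $t\in(0,1]$, there is a splitting $\theta v=v_0+v_1$ with

$$
\|v_0\|_1\lesssim tM,\qquad\|v_1\|_1+h_K\|\nabla^2v_1\|_\Omega\lesssim M/t .
$$

*Proof.* We have

$$
a(\theta v,w)=a(v,\theta w)+\int_\Omega v\nabla\theta\cdot\nabla w\,\mathrm dx-\int_\Omega w\nabla\theta\cdot\nabla v\,\mathrm dx .
$$

We integrate the middle term by parts and apply the multiplicative trace inequality. This gives

$$
|a(\theta v,w)|\lesssim M\|w\|_{\flat,K}\lesssim M\big(t\|w\|_1+(th_K)^{-1}\|w\|_\Omega\big).
$$

By the Hahn–Banach theorem, $A(\theta v)$ is the sum of a functional of norm $\lesssim tM$ on $H^1(\Omega)$ and an $L^2$-function of norm $\lesssim M/(th_K)$. We apply $A^{-1}$ to both parts and use $\|v_1\|_1\le\|\theta v\|_1+\|v_0\|_1$. ∎

We apply the lemma to $v=y-\Pi y$, with $\theta=1$ on $K$. The cell and edge residuals of $\Pi y$ are polynomials, so the bubble function technique bounds them by the local $H^1$-norms of $v$. By (3.1), the hypotheses hold with $M\lesssim\varepsilon_K^+(y)$.

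For $\tau\le1/(2\gamma)$, let $K_\tau=\{x\in K:\operatorname{dist}(x,\partial K)\ge\tau h_K\}$. The trace inequality on lines parallel to the edges gives

$$
\|\nabla v_1\|_{K\setminus K_\tau}\lesssim\tau^{1/2}\big(\|\nabla v_1\|_K+h_K\|\nabla^2v_1\|_K\big).
$$

With $t=\tau^{1/4}$, we conclude that $\|\nabla v\|_{K\setminus K_\tau}\lesssim\tau^{1/4}\varepsilon_K^+(y)$.

Let $q\in P^k$ minimize $\|\nabla(v-q)\|_{K_\tau}$. Then $\|\nabla q\|_{K_\tau}\le\|\nabla v\|_K$, and hence $\|\nabla q\|_{K\setminus K_\tau}\lesssim\tau^{1/2}\varepsilon_K^+(y)$. Using Taylor's formula on $K_\tau$, we get

$$
\varepsilon_K(y)\le\|\nabla(v-q)\|_K\lesssim h_K^{k+1}\max_{K_\tau}|\nabla^{k+1}y|+\tau^{1/4}\varepsilon_K^+(y).
$$

We take the norm $N$ and fix $\tau$ so small that the last term is absorbed. Let $x_K\in K_\tau$ be a point where the maximum is attained, and put $m_K(v)=h_K^{k+1}|\nabla^{k+1}v(x_K)|$. We have shown

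$$
\mathcal E\lesssim N(m(y)).\tag{4.1}
$$

**Lemma 4.2.** There is a smooth solution $\varphi$ of $-\Delta\varphi+\varphi=0$ on $\bar\Omega$ such that $g=\partial_n\varphi$ satisfies $\|g\|_{L^2(\Gamma)}=1$ and

$$
\sum_Km_K(y)\,m_K(\varphi)\gtrsim\mathcal E .
$$

*Proof.* Let $\Phi(r)=\int_1^\infty e^{-rt}(t^2-1)^{-1/2}\,\mathrm dt$ be the modified Bessel function of the second kind of order zero. It satisfies $|\Phi'(r)|\le1/r$, and $|\Phi^{(k+1)}(r)|\gtrsim r^{-k-1}$ for bounded $r$.

For $Q\in\mathcal W$, let $x_Q^*$ be the reflection of the centre of $Q$ at a nearest boundary point. By convexity, $\operatorname{dist}(x_Q^*,\Omega)\approx d_Q$. The function $\varphi_Q=\Phi(|\cdot-x_Q^*|)$ solves the homogeneous equation on $\bar\Omega$, and

$$
\|\partial_n\varphi_Q\|_{L^2(\Gamma)}^2\lesssim d_Q^{-1},\qquad|\nabla^{k+1}\varphi_Q(x_K)|\gtrsim d_Q^{-k-1}\quad\text{if }c_K\in Q .
$$

Put $M_Q=\sum_{c_K\in Q}h_K^{k+1}m_K(y)$. Consider the finite sum $\varphi=\sum_Q\pm d_Q^{-k}M_Q\varphi_Q$ with independent, uniformly distributed signs. Then

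$$
\mathbb E\,\|\partial_n\varphi\|_{L^2(\Gamma)}^2\lesssim\sum_Qd_Q^{-2k-1}M_Q^2\approx N(m(y))^2.
$$

For $c_K\in Q$, Jensen's inequality, conditional on the sign of $Q$, gives $\mathbb E\,|\nabla^{k+1}\varphi(x_K)|\gtrsim d_Q^{-2k-1}M_Q$. Consequently,

$$
\mathbb E\sum_Km_K(y)\,m_K(\varphi)\gtrsim N(m(y))^2.
$$

For some choice of the signs, the sum is therefore positive and $\gtrsim N(m(y))\|\partial_n\varphi\|_{L^2(\Gamma)}$. We normalize this $\varphi$ and use (4.1). ∎

The product of two nonzero homogeneous polynomials is nonzero. By compactness, each $K$ thus has a direction $t_K$ with

$$
h_K^{2k+2}\,\big|\partial_{t_K}^{k+1}y(x_K)\,\partial_{t_K}^{k+1}\varphi(x_K)\big|\gtrsim m_K(y)\,m_K(\varphi).
$$

We sort the cells by the sign of this product and replace $\varphi$ by $-\varphi$ if necessary. This gives a set $\mathcal M\subset\mathcal T$ on which the product is positive and for which

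$$
\sum_{K\in\mathcal M}h_K^{2k+2}\,\partial_{t_K}^{k+1}y(x_K)\,\partial_{t_K}^{k+1}\varphi(x_K)\gtrsim\mathcal E.\tag{4.2}
$$

### 4.2 Construction of the meshes

Let $0<s\le\tau/24$ and $s_K=sh_K$. For $K\in\mathcal M$, we use Cartesian coordinates $\xi$ with origin $x_K$ and first axis $t_K$. We define a segment, a thin rectangle and a disc by

$$
\sigma_K=[-\tfrac12s_K,\tfrac12s_K]\times\{0\},\qquad U_K=[-s_K,s_K]\times[-ss_K,ss_K],\qquad b_K=B(x_K,3s_K).
$$

We triangulate $U_K$ in a fixed way, using its corners and the end points of $\sigma_K$, such that $\sigma_K$ is an edge. We triangulate $K\setminus U_K$ using only the corners of $K$ and $U_K$. Cells outside $\mathcal M$ remain unchanged. No edge of $\mathcal T$ is divided, so the result is a conforming refinement $\mathcal T_0$.

The chunkiness of $\mathcal T_0$ can be bounded in terms of $s$, $\tau$ and $\gamma$. Indeed, the configurations $(K,x_K,t_K)$ form a compact set up to similarity, and a triangulation for one configuration remains nondegenerate for all nearby ones.

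We call the end points of the $\sigma_K$ *frozen*. To pass from $\mathcal T_j$ to $\mathcal T_{j+1}$, we bisect every edge unless both of its end points are frozen. A new midpoint is frozen if one end point of its edge is frozen. The cells are divided as follows.

- A cell with at most one frozen vertex is divided into four similar cells.
- A cell with two frozen vertices is divided into a similar cell of half the size and a trapezoid. The trapezoid is cut along a diagonal, in the same way for all $K$.
- A cell with three frozen vertices is never divided again. We call it *permanent*.

The meshes $\mathcal T_j$ are conforming and nested. Each of their cells is similar to a cell of $\mathcal T_0$ or to one of the two pieces of a corresponding trapezoid. Their chunkiness is therefore bounded independently of $j$. Non-permanent cells of $\mathcal T_j$ within $K$ have diameter at most $2^{-j}h_K$. All permanent cells lie in the rectangles $U_K$, and each $\sigma_K$ is an edge of a permanent cell.

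Let $W_K$ be the closed subspace of functions in $H^1(\Omega)$ which belong to $P^k$ on every permanent cell in $U_K$, of any generation. Put $W=\bigcap_{K\in\mathcal M}W_K$. Then $V_{\mathcal T_j}\subset W$. Conversely, let $\Pi_j$ be the operator from (3.1) for $\mathcal T_j$. For $v\in W$, we have

$$
\|v-\Pi_jv\|_1^2\le C(s)\sum_{T\in\mathcal T_j\text{ not permanent}}\varepsilon_T(v)^2\to0\qquad\text{as }j\to\infty .
$$

Hence $y_{\mathcal T_j}$ converges in $H^1(\Omega)$ to the orthogonal projection $y_W$ of $y$ onto $W$.

### 4.3 Error in the limit space

In this subsection, all constants are independent of $s$. Let $J_K$ be the orthogonal projection onto $W_K^\perp$. The elements of $W_K^\perp$ are multipoles on $U_K$. Consequently,

$$
\|J_Kv\|_1\le\|\chi(v-q)\|_1\tag{4.3}
$$

for every $q\in P^k$ and every cut-off function $\chi$ which equals one on $U_K$. We denote by $\chi_K$ a radial function of this kind which is supported in $b_K$ and satisfies $|\nabla^j\chi_K|\lesssim s_K^{-j}$.

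**Lemma 4.3.** Let $K\in\mathcal M$ and $\pi_K=\xi_1^{k+1}/(k+1)!$. Then $\|J_K\pi_K\|_1\approx s_K^{k+1}$. For $v\in\{y,\varphi\}$, we have

$$
\|J_Kv\|_1\lesssim s^{k+1}\varepsilon_K(v),\qquad
\big\|J_Kv-\partial_{t_K}^{k+1}v(x_K)\,J_K\pi_K\big\|_1\lesssim s^{k+3/2}\varepsilon_K(v).
$$

*Proof.* By (2.3), we have $h_K^j|\nabla^jv|\lesssim\varepsilon_K(v)$ on $b_K$ for $j\in\{k+1,k+2\}$. The upper bounds for $J_Kv$ and $J_K\pi_K$ follow from (4.3) with $\chi=\chi_K$.

Let $\ell(w)$ be the mean over $\sigma_K$ of the product of $w$ and the Legendre polynomial of degree $k+1$ on $\sigma_K$. The functional $\ell$ vanishes on $W_K$. The scaled trace and Poincaré inequalities on $b_K$ give $|\ell(w)|\lesssim\|\nabla w\|_{b_K}$. Thus

$$
s_K^{k+1}\approx|\ell(\pi_K)|=|\ell(J_K\pi_K)|\lesssim\|J_K\pi_K\|_1.
$$

Finally, we write the Taylor expansion at $x_K$ as

$$
v=q+\partial_{t_K}^{k+1}v(x_K)\,\pi_K+\xi_2\,\tilde q+v_{\rm r},
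$$

where $q\in P^k$, the polynomial $\tilde q$ is homogeneous of degree $k$, and $v_{\rm r}$ vanishes to order $k+2$. By (4.3), $\|J_Kv_{\rm r}\|_1\lesssim s^{k+2}\varepsilon_K(v)$.

For the term $\xi_2\tilde q$, we use a cut-off function $\chi$ supported in the doubled rectangle $2U_K$, with $|\nabla\chi|\lesssim(ss_K)^{-1}$. On this rectangle, $|\xi_2|\le2ss_K$, so

$$
|\nabla(\chi\xi_2\tilde q)|\lesssim s_K^k\,|\nabla^{k+1}v(x_K)|.
$$

The area of the rectangle is $\approx ss_K^2$. Hence $\|J_K(\xi_2\tilde q)\|_1\lesssim s^{k+3/2}\varepsilon_K(v)$. ∎

By Lemma 3.1, we have $N^*(\varepsilon(\varphi))\lesssim1$ and thus $\sum_K\varepsilon_K(y)\varepsilon_K(\varphi)\lesssim\mathcal E$. Lemma 4.3 and (4.2) therefore give constants $c,C>0$ with

$$
\sum_{K\in\mathcal M}a(J_K\varphi,J_Ky)\ge s^{2k+2}\big(c-Cs^{1/2}\big)\,\mathcal E.\tag{4.4}
$$

The left-hand side adds up the effects which the edges would have in isolation. We now estimate their interaction.

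Let $\varphi_W$ be the orthogonal projection of $\varphi$ onto $W$. For $K\in\mathcal M$, define $z_K$ by

$$
a(z_K,w)=a(\varphi-\varphi_W,\chi_Kw)\qquad\text{for all }w\in H^1(\Omega).
$$

We have $\chi_Kw\in W$ for $w\in W_K$, and $(1-\sum_K\chi_K)w\in W$ for every $w\in H^1(\Omega)$. Thus $z_K\in W_K^\perp$ and $\varphi-\varphi_W=\sum_Kz_K$. Applying $J_K$ gives

$$
J_K\varphi-z_K=\sum_{K'\ne K}J_Kz_{K'}.\tag{4.5}
$$

For $K\ne K'$, we have $|x_K-x_{K'}|\ge\tau(h_K+h_{K'})$. Hence Lemma 2.2 applies to $b_K$ and $b_{K'}$ with $L=1$. Replacing these discs by the incircles changes the quantities $D,\delta,\delta'$ only by bounded factors. With (4.3) and Poincaré's inequality, we obtain

$$
\|J_Kz_{K'}\|_1\lesssim G(b_K,b_{K'})\|z_{K'}\|_1\lesssim s^{2k+2}G_{KK'}\|z_{K'}\|_1,
$$

where $G_{KK'}$ is the matrix of the incircles.

We extend all sequences by zero outside $\mathcal M$. By (4.5) and Lemma 2.1,

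$$
N^*\big((\|J_K\varphi-z_K\|_1)_K\big)\lesssim s^{2k+2}N^*\big((\|z_K\|_1)_K\big).
$$

Lemma 4.3 gives $N^*((\|J_K\varphi\|_1)_K)\lesssim s^{k+1}$. For small $s$, absorption shows that the left-hand side is $\lesssim s^{3k+3}$. Since also $N((\|J_Ky\|_1)_K)\lesssim s^{k+1}\mathcal E$, we conclude from (4.4) that

$$
\begin{aligned}
\int_\Gamma g\,(y-y_W)\,\mathrm ds&=a(\varphi-\varphi_W,y)=\sum_{K\in\mathcal M}a(z_K,J_Ky)\\
&\ge s^{2k+2}\big(c-Cs^{1/2}-Cs^{2k+2}\big)\,\mathcal E .
\end{aligned}
$$

We now fix a sufficiently small $s$, depending only on $\Omega,k,\gamma,\nu$. For a constant $c_0>0$ with the same dependence, this yields

$$
\|y-y_W\|_{L^2(\Gamma)}\ge c_0\,\mathcal E.\tag{4.6}
$$

### 4.4 Error after a bounded number of steps

From now on, constants may depend on the fixed number $s$. We show that the convergence of $y_{\mathcal T_j}$ to $y_W$ is uniform with respect to $\mathcal T$ and $f$, relative to $\mathcal E$. Lemma 3.3 gives $N(\varepsilon(y-y_{\mathcal T_j}))\lesssim\mathcal E$ for all $j$, and hence

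$$
N(\varepsilon(y_W))\lesssim\mathcal E.\tag{4.7}
$$

Put $v=y_W-\Pi y_W\in W$. We claim that, for every $t\in(0,1]$ and on every $K\in\mathcal T$, there is a splitting $v=v_0+v_1$ with

$$
\|\nabla v_0\|_K\lesssim t\,\varepsilon_K^+(y_W),\qquad h_K\|\nabla^2v_1\|_K\le C(t)\,\varepsilon_K^+(y_W).\tag{4.8}
$$

For $w\in W$, we have $a(v,w)=\int_\Omega fw\,\mathrm dx-a(\Pi y_W,w)$. The right-hand side is represented by polynomial cell and edge residuals. Let $\chi=1-\sum_{K'\in\mathcal M}\chi_{K'}$. Bubble functions multiplied by $\chi$ belong to $W$, and testing with them bounds these residuals by the local $H^1$-norms of $v$. Lemma 4.1 therefore applies with $\theta\chi$ in place of $\theta$ and with $M\lesssim\varepsilon_K^+(y_W)$. It provides the required splitting of $\chi v$ on $K$.

If $K\in\mathcal M$, it remains to split $\chi_Kv$. This function belongs to $W_K\cap H_0^1(b_K)$. The product rule shows that

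$$
\int_{b_K}\nabla(\chi_Kv)\cdot\nabla w\,\mathrm dx=\int_{b_K}Fw\,\mathrm dx\qquad\text{for all }w\in W_K\cap H_0^1(b_K),
$$

where

$$
F=\chi_K(f+\Delta\Pi y_W-\Pi y_W-v)-2\nabla\chi_K\cdot\nabla v-v\Delta\chi_K,\qquad h_K\|F\|_{b_K}\lesssim\varepsilon_K^+(y_W).
$$

After rescaling and rotating $b_K$ to the unit disc, this variational problem is the same for all $K$ and all $\mathcal T$. Its solution operator from $L^2$ to $H_0^1$ is compact. The image of the unit ball thus has a finite $t$-net consisting of smooth functions. This net gives the splitting of $\chi_Kv$, and (4.8) follows.

For $T\in\mathcal T_j$, the quantity $\varepsilon_T(y_W)=\varepsilon_T(v)$ vanishes if $T$ is permanent. All other cells $T\subset K$ have $h_T\le2^{-j}h_K$. By (4.8),

$$
\Big(\sum_{T\in\mathcal T_j,\,T\subset K}\varepsilon_T(y_W)^2\Big)^{1/2}\lesssim\big(t+C(t)2^{-j}\big)\,\varepsilon_K^+(y_W).
$$

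Let $w=y_W-\Pi_jy_W$. Then $y_W-y_{\mathcal T_j}=w-R_{\mathcal T_j}w$. We combine (3.4), (3.7), the estimate (3.1) on $\mathcal T_j$, and (4.7) to get

$$
\|y_W-y_{\mathcal T_j}\|_{L^2(\Gamma)}\lesssim N(\varepsilon(w))\lesssim\big(t+C(t)2^{-j}\big)\,\mathcal E .
$$

We choose first $t$ and then $j$, both depending only on $\Omega,k,\gamma,\nu$, so that this error is at most $c_0\mathcal E/2$. By (4.6), the mesh $\mathcal T'=\mathcal T_j$ satisfies $\mu(\mathcal T)\lesssim\|y-y_{\mathcal T'}\|_{L^2(\Gamma)}$. Each cell of $\mathcal T$ has at most $13\cdot4^j$ children in $\mathcal T'$.

Finally, let $f\in L^2(\Omega)$ be arbitrary. Write $f=f_0+f_1$, where $f_0$ is the cellwise $L^2$-projection onto $P^k$, and construct $\mathcal T'$ for $f_0$. The Galerkin solution for $f_1$ on $\mathcal T$ is zero, so the estimator (1.3) for $f_1$ equals $\operatorname{osc}(\mathcal T)$. By Theorem 3.4, the boundary error for $f_1$ on $\mathcal T'$ is $\lesssim\operatorname{osc}(\mathcal T)$. The triangle inequality completes the proof of our main result.

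**Theorem 4.4.** There are constants $C$, $n_0$ and $\gamma_0\ge\gamma$, depending only on $\Omega,k,\gamma,\nu$, with the following property. For every admissible triangulation $\mathcal T$ and every $f\in L^2(\Omega)$, there is a refinement $\mathcal T'$ of chunkiness at most $\gamma_0$, with at most $n_0$ children per cell, such that

$$
\mu(\mathcal T)\le C\big(\|y-y_{\mathcal T'}\|_{L^2(\Gamma)}+\operatorname{osc}(\mathcal T)\big).
$$

Combining this with Theorem 3.4 answers the question posed in the introduction.

**Corollary 4.5.** Let $\mathcal T$ be admissible and $f\in L^2(\Omega)$. Then

$$
\mu(\mathcal T)\approx\sup_{\mathcal T'}\|y-y_{\mathcal T'}\|_{L^2(\Gamma)}+\operatorname{osc}(\mathcal T),
$$

where $\mathcal T'$ ranges over all refinements of chunkiness at most $\gamma_0$, or only over those which also have at most $n_0$ children per cell. In particular, suppose that an estimator $\tilde\eta$ satisfies

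$$
\|y-y_{\mathcal T'}\|_{L^2(\Gamma)}\le C_{\rm rel}\,\tilde\eta(\mathcal T'),\qquad\tilde\eta(\mathcal T')\le C_{\rm mon}\,\tilde\eta(\mathcal T)
$$

for all refinements of the latter kind. Then $\mu(\mathcal T)\lesssim C_{\rm rel}C_{\rm mon}\,\tilde\eta(\mathcal T)+\operatorname{osc}(\mathcal T)$.

## 5 Distributed control with boundary observation

We return to (1.1) with $\alpha>0$, $y_d\in L^2(\Gamma)$ and bounds $u_a\le u_b$ in $L^2(\Omega)$. Constants may now also depend on $\alpha$. Let $(\bar y,\bar u,\bar p)$ be the optimal state, control and adjoint state. Consider any $(y_h,u_h,p_h)\in V_{\mathcal T}^3$ which solves the discrete state and adjoint equations, that is,

$$
y_h=R_{\mathcal T}A^{-1}u_h,\qquad p_h=R_{\mathcal T}\hat p,\qquad a(\hat p,v)=\int_\Gamma(y_d-y_h)v\,\mathrm ds\quad\text{for all }v\in H^1(\Omega).
$$

Its error is measured by

$$
\operatorname{err}^2=\|\bar y-y_h\|_{L^2(\Gamma)}^2+\alpha\|\bar u-u_h\|_\Omega^2+\alpha^{-1}\|\bar p-p_h\|_\Omega^2 .
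$$

The contributions of the adjoint equation and of the variational inequality are

$$
\begin{aligned}
\eta_{\rm adj}^2&=\sum_K\Big(h_K^4\|\Delta p_h-p_h\|_K^2+h_K^3\big\|[\![\nabla p_h]\!]_n\big\|_{L^2(\partial K)}^2\Big),\\
\eta_{\rm VI}^2&=\min_{\tilde p\in L^2(\Omega)}\Big(\big\|\operatorname{Proj}_{[u_a,u_b]}(\tilde p/\alpha)-u_h\big\|_\Omega^2+\alpha^{-2}\|\tilde p-p_h\|_\Omega^2\Big).
\end{aligned}
$$

On boundary edges, the jump is $\partial_np_h-(y_d-y_h)$. By [Schneider and Wachsmuth, 2016, Theorems 2.4, 2.6 and 3.2],

$$
\operatorname{err}\approx\|A^{-1}u_h-y_h\|_{L^2(\Gamma)}+\|\hat p-p_h\|_\Omega+\eta_{\rm VI},\qquad\|\hat p-p_h\|_\Omega\lesssim\eta_{\rm adj}.\tag{5.1}
$$

We also need the standard converse, compare Verfürth [1998],

$$
\eta_{\rm adj}\lesssim\|\hat p-p_h\|_\Omega+\operatorname{osc}_d,\qquad\operatorname{osc}_d^2=\sum_{E\subset\Gamma}|E|^3\min_{q\in P^k}\|y_d-q\|_{L^2(E)}^2,\tag{5.2}
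$$

where $E$ runs over the boundary edges. To obtain it, one tests with the polynomial parts of the residuals, multiplied by smooth radial bumps at the incentres and edge midpoints. Edge residuals are extended constantly in the normal direction. These test functions $v$ satisfy $\partial_nv=0$ on $\Gamma$, so that $a(\hat p-p_h,v)=\int_\Omega(\hat p-p_h)(v-\Delta v)\,\mathrm dx$.

We evaluate $\mu(\mathcal T)$ for $f=u_h$ and define

$$
\operatorname{est}^2=\mu(\mathcal T)^2+\alpha^{-1}\eta_{\rm adj}^2+\alpha\,\eta_{\rm VI}^2 .
$$

**Theorem 5.1.** On every triangulation of chunkiness at most $\gamma$, we have $\operatorname{err}\lesssim\operatorname{est}$. If $\mathcal T$ is admissible, there is a refinement $\mathcal T'$ of chunkiness at most $\gamma_0$, with at most $n_0$ children per cell, such that

$$
\operatorname{est}\lesssim\operatorname{err}+\|\bar y-y_h'\|_{L^2(\Gamma)}+\|\bar u-u_h'\|_\Omega+\operatorname{osc}_d
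$$

for every control $u_h'\in L^2(\Omega)$ and its discrete state $y_h'=R_{\mathcal T'}A^{-1}u_h'$.

*Proof.* Reliability follows from (5.1) and Theorem 3.2. By (5.1) and (5.2), we have $\eta_{\rm adj}+\eta_{\rm VI}\lesssim\operatorname{err}+\operatorname{osc}_d$.

Let $\mathcal T'$ be given by Theorem 4.4 for $f=u_h$. Since $\operatorname{osc}(\mathcal T)=0$, the estimator $\mu(\mathcal T)$ is bounded by a multiple of the $L^2(\Gamma)$-norm of

$$
(1-R_{\mathcal T'})A^{-1}u_h=A^{-1}(u_h-\bar u)+(\bar y-y_h')+R_{\mathcal T'}A^{-1}(u_h'-u_h).
$$

The operators $A^{-1}$ and $R_{\mathcal T'}A^{-1}$ are uniformly bounded from $L^2(\Omega)$ to $L^2(\Gamma)$, and the claim follows. ∎

Thus any number which bounds the error both on $\mathcal T$ and on $\mathcal T'$ also bounds $\operatorname{est}$, up to a constant and $\operatorname{osc}_d$. This holds however the control on $\mathcal T'$ is computed.

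## 6 Conclusion and outlook

On shape-regular meshes satisfying (1.4) with $\nu<1$, the largest boundary error over shape-regular refinements is computable up to constants and oscillation. It is given by (1.3), for every polynomial degree and without any asymptotic assumption. This estimator improves (1.2) by a factor which can be as large as $\max_K(1+d_K/h_K)$. Beyond constants and oscillation, no further improvement is possible for estimators which are reliable and quasi-monotone under these refinements.

Two questions remain open. First, our argument uses $\nu<1$ in (2.5) and (3.8), so geometrically graded meshes are covered only by the reliability estimate. Second, the construction needs edges with prescribed directions. We do not know whether Theorem 4.4 holds when only newest vertex bisection is allowed.
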